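# Age of Information in Random Access Channels: The Optimum at Three Scales of Packet Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ sources with Bernoulli($\theta$) arrivals sharing a collision channel. For $M\theta\to\infty$, Chen, Gatsis, Hassani and Saeedi Bidokhti attain normalized age $e/2$ by age-based thinning. They compare it with a lower bound of the form $1/(2C)$, where $C$ is an infinite-population capacity. Round robin, however, attains $1/2$. We show that each of these three values is the exact optimum for one range of the number $D$ of slots in which a packet may be delivered. As $\theta\to0$ and $M\theta\to\infty$, the minimum normalized age tends to $e/2$ for $D=1$, to $1/(2C)$ for $1\ll D\ll1/\theta$, and to $1/2$ for $D\gg1/\theta$. The minimum is over all decentralized policies with binary or ternary feedback. Policies may use identities, unlimited memory and null packets, and $C\in[0.449,0.6]$ is the capacity when null packets are allowed. In the middle range we also find the optimum at every finite total arrival rate, and thinning attains it. The converse rests on a limit theorem: the capacity of a Bernoulli population tends to that of a Poisson population, with no restriction on the length or form of the protocol.

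## I. Introduction

Age of information (AoI) is the time since the generation of the freshest update that a receiver holds [2]. In a large sensor network, each source sees only its own arrivals and a little channel feedback. The question is how small the age can be made with so little coordination.

Chen et al. [1] study this question for $M$ sources with arrival rate $\theta$. Their metric is the normalized average AoI (NAAoI), the average age divided by $M$. They show that slotted ALOHA attains the optimal value $1/\eta$ when $M\theta\to\eta<1/e$. For larger rates they thin the arrivals, keeping only packets with a large age-gain. When $M\theta\to\infty$, thinning gives $e/2$ over slotted ALOHA, and $1/(2R)$ over a technology of throughput $R$. They also derive the lower bound $0.88$ by inserting the infinite-population throughput bound $0.568$ of [14] into $1/(2R)$.

Later work analyzes age thresholds [3], age-gain-dependent access [4], tree algorithms [5], [6], and delayed feedback [7]. The value $0.88$ is still used as a benchmark [8]. It cannot hold for all policies, because finitely many sources can take turns. Round robin attains $1/2$ [9], and at $\theta=1$ the sources can find such a schedule from one bit of success feedback [10]. This leaves open when the infinite-population capacity limits the age of a finite network, and when thinning can be improved.

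The classical bounds do not answer this. Pippenger [11] and Molle [12] bound the capacity of a population whose users are active with probability $p$, and their bounds tend to Poisson bounds as $p\to0$. An exact converse needs convergence of the capacities themselves, whose values are unknown. We know of no published proof of this convergence.

We measure the freedom of a policy by the lifetime $D$ of a packet. Null packets are allowed throughout, and feedback is binary or ternary. The contributions are as follows.

- We prove that the Bernoulli capacity tends to the Poisson capacity $C$ as $p\to0$ (Theorem 1). This holds even if inactive users signal and the feedback only reports collisions.
- We find the minimum NAAoI over all decentralized policies in the three ranges of Table I (Theorem 2). For every lifetime $o(1/\theta)$, identities and memory do not allow a policy to beat the infinite-population bound. For $M\theta\to\infty$, a lifetime of $1.4/\theta$ is already enough to beat it.
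- For unlimited lifetime and finite $\eta$, we deduce that the value $1/\eta$ is attainable if and only if $\eta\le C$ (Theorem 3).

**Table I.** Limit of the minimum NAAoI as $\theta\to0$ and $M\theta\to\eta$.

| Lifetime | Total arrival rate | Minimum NAAoI | Attained by |
|---|---|---|---|
| $D=1$ | $\eta=\infty$ | $e/2$ | thinning and ALOHA |
| $1\ll D\ll1/\theta$ | $0<\eta\le C$ | $1/\eta$ | collision resolution |
| $1\ll D\ll1/\theta$ | $C<\eta\le\infty$ | $\frac1{2C}+\frac{C}{2\eta^2}$ | thinning and collision resolution |
| $D\gg1/\theta$ | $\eta=\infty$ | $1/2$ | round robin |

Section II gives the model, Section III the lower bounds, and Section IV the matching policies. Section V lists what remains open. Longer proofs are in the appendices.

## II. System Model and Notation

### A. The network

In each slot, each of $M$ sources generates a packet with probability $\theta\in(0,1)$, independently of all other arrivals. In slot $k$, let $w_i(k)$ be the age of the latest packet of source $i$, and let $h_i(k)$ be the receiver's age for that source. We start from $w_i(1)=0$ and $h_i(1)=1$. The *age-gain* of [1] is $h_i(k)-w_i(k)$.

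Packets have a *lifetime* $D\in\{1,2,\dots,\infty\}$. A source may transmit in any slot. It sends its latest packet if $w_i(k)<D$ and the age-gain is positive. Otherwise it sends a *null packet*, which occupies the channel and updates nothing.

Put $d_i(k)=1$ if source $i$ is the only transmitter and its packet is not null, and $d_i(k)=0$ otherwise. Then
$$h_i(k+1)=\begin{cases}w_i(k)+1,&d_i(k)=1,\\ h_i(k)+1,&d_i(k)=0.\end{cases}$$
For $D=\infty$, these are the age dynamics of [1].

After a slot with $n$ transmitters, all sources learn $\mathbf 1\{n\ge2\}$ (*binary* feedback, as in [1]) or $\min(n,2)$ (*ternary* feedback). We fix one of the two throughout.

In a *decentralized policy*, the decision of a source may depend on its index, the slot number, its own arrivals so far, and all past feedback. It may also depend on a shared random seed that is independent of the arrivals. Define
$$J^\pi=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\sum_{i=1}^M\mathbb E[h_i(k)],\qquad J^*=J^*(M,\theta,D)=\inf_\pi J^\pi .$$

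### B. Two capacities

In the *Poisson problem* there are finitely many cells, and cell $i$ holds an independent Poisson($\mu_i$) number of users. In each slot, a protocol uses past feedback to choose a set $A$ of cells and a number $\nu\in\{0,1,2\}$ of dummy transmissions. All users in the cells of $A$ transmit, together with the dummies. A user is *served* if it is the only transmitter in some slot.

In the *Bernoulli problem* there are finitely many users, each independently *active* with probability $p$. In each slot, a protocol uses past feedback to give each user one of four rules: stay silent, transmit, transmit if active, or transmit if inactive. An active user is served if it is the only transmitter in some slot.

**Definition 1.** Let $S$ be the number of served users and $T$ the number of slots used. The capacity $C$ is the supremum of $\mathbb E[S]/\mathbb E[T]$ over all Poisson problems and all protocols of bounded length. The capacity $C(p)$ is the same supremum for Bernoulli problems with any number of users.

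Common randomness does not increase these suprema, since one can condition on it. Both are approached by protocols of fixed, arbitrarily large length: run independent copies in sequence and stop at a fixed time.

**Lemma 1.** *With either feedback, $0.449\le C\le0.6$. With ternary feedback, $C\ge0.487$.*

These bounds are classical in substance. Appendix A checks them for Definition 1, which lets served users transmit again. We do not claim the sharper bound $0.568$ of [14] for this class of protocols.

## III. Lower Bound

For an integer $\Delta\ge1$, define the rate of deliveries of packets younger than $\Delta$ by
$$\rho(\Delta)=\limsup_{K\to\infty}\frac1K\sum_{k\le K}\sum_i\mathbb E\big[d_i(k)\mathbf 1\{w_i(k)<\Delta\}\big].$$
The total delivery rate $\rho$ is defined in the same way without the indicator. For finite $D$, we have $\rho=\rho(D)$.

The first step bounds age in terms of $\rho$. It uses the single-source threshold argument familiar from Whittle index computations [17].

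**Proposition 1.** *Every policy has $J^\pi\ge1/(M\theta)$. If $\rho\le R$ and $0<R\le M\theta$, then*
$$J^\pi\ge\frac1{2R}+\frac{R}{2(M\theta)^2}-\frac{R}{2M^2}.$$

*Proof.* See Appendix B. ∎

The second step views a window of any policy as a Bernoulli protocol.

**Proposition 2.** *Fix a decentralized policy and any lifetime. Put $p_T=1-(1-\theta)^T$.*

*(i) In any $T$ consecutive slots after the first, the expected number of sources that have an arrival and also transmit alone is at most $C(p_T)T$.*

*(ii) For integers $L,\Delta\ge1$ and $T=L+\Delta-1$,*
$$\rho(\Delta)\le C(p_T)\,T/L+\theta L .$$

*(iii) $\rho(1)\le1/(e(1-\theta))$.*

*Proof.* See Appendix C. ∎

The third step is the main technical result.

**Theorem 1.** *With either feedback, $\lim_{p\to0}C(p)=C$. Moreover,*
$$C(p)\le C+O\Big(1\big/\sqrt{\ln\ln(1/p)}\Big).$$

*Proof.* The proof is in Appendix D. Its idea is as follows.

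One would like a Poisson cell of mean about $p$ to play the part of each Bernoulli user. A cell with two users, however, collides with itself. Such false collisions are typical in protocols much longer than $1/p$, and one wrong answer can change all later behavior. Testing every collision would cost a constant fraction of the slots.

We instead make the false collisions true. A small part of the simulated activity is generated artificially, and its location is decided as late as possible. Each false collision is accounted for by two artificial active users in the same query. A query needs testing only when almost all of its members have been decided, and a cell only when it has been in many collisions. A counting argument shows that these tests meet few users. The simulated feedback then has exactly the Bernoulli law. ∎

## IV. Decentralized Age-Based Policies

In this section $M\to\infty$, $\theta\to0$ and $M\theta\to\eta\in(0,\infty]$. Write
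$$\Psi(R)=\frac1{2R}+\frac R{2\eta^2},$$
where the second term is zero if $\eta=\infty$. For finite $\eta$, note that $\Psi(\eta)=1/\eta$.

### A. Thinning with batches

We use the threshold of [1], but measure the gain from the last *admitted* packet. This makes the admissions of different sources independent.

Fix $0<R<\min(\eta,C)$. Choose a Poisson protocol $\Pi$ with fixed length $T$, total mean $\Lambda=\sum_i\mu_i$, and $\mathbb E[S]=s\Lambda$, such that $R_1=s\Lambda/T>R$. Fix $0<\gamma<1-R/R_1$ and an integer $\kappa\ge1$. Divide time into frames of $F$ slots, where $F\to\infty$ and $F=o(M)$.

**Algorithm 1.**

1. Each source $i\ge2$ admits its first packet. It then admits every arrival that comes at least $\tau=\lfloor M/R-1/\theta+1\rfloor$ slots after its previous admission.
2. The sources that admit a packet in a frame form a batch. The next frame processes this batch in rounds $j=0,\dots,\kappa-1$. Round $j$ runs $g_j=\lceil RF(1-s)^j/\Lambda\rceil$ copies of $\Pi$. Each member not yet served picks a copy uniformly, and picks cell $i$ in it with probability $\mu_i/\Lambda$.
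3. Source 1 supplies the dummy transmissions. A slot that calls for two dummies is treated as a collision.
4. The last $\lceil\gamma F\rceil$ slots of each frame are reserved. In a reserved slot, each source with an arrival in that slot transmits with probability $\min(1,1/(M\theta))$.

The rounds take at most $RF/R_1+\kappa T$ slots, so they fit in the frame for large $M$.

**Proposition 3.** *If $D\to\infty$ or $D=\infty$, then $\limsup J^*\le\Psi(\min(\eta,C))$. If $D=1$ and $\eta=\infty$, then $\limsup J^*\le e/2$.*

*Proof.* See Appendix E. ∎

### B. The minimum age

**Theorem 2.** *Let $M\to\infty$, $\theta\to0$ and $M\theta\to\eta\in(0,\infty]$. With either feedback:*

*(a) If $D=1$ and $\eta=\infty$, then $J^*\to e/2$.*

*(b) If $D\to\infty$ and $\theta D\to0$, then*
$$J^*\to\begin{cases}1/\eta,&\eta\le C,\\[2pt] \dfrac1{2C}+\dfrac C{2\eta^2},&\eta>C.\end{cases}$$

*(c) If $\eta=\infty$ and $\theta D\to x\in(0,\infty]$, then*
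$$\frac12\le\liminf J^*\le\limsup J^*\le\frac1{1-e^{-x}}-\frac12 .$$
*In particular, $J^*\to1/2$ when $x=\infty$.*

*Proof.* Proposition 3 gives the upper bounds in (a) and (b). Propositions 1 and 2(iii) give the lower bound in (a).

For (b), take $\Delta=D$ and $L=\lceil\sqrt{D/\theta}\,\rceil$ in Proposition 2(ii). Then $T/L\to1$, $\theta L\to0$ and $p_T\to0$. By Theorem 1, $\rho\le C+o(1)$ uniformly over policies. If $\eta>C$, apply Proposition 1 with $R$ slightly above $C$. If $\eta\le C$, use $J^\pi\ge1/(M\theta)$.

The lower bound in (c) is Proposition 1 with $R=1$. For the upper bound, use round robin as in [9]. At each of its turns, a source has had an arrival in the last $\min(D,M)$ slots with probability $p'\to1-e^{-x}$. These events are independent across turns. A delivered packet has mean age at most $1/\theta$. The average age is therefore at most $M(1/p'-1/2)+1/\theta+1$. ∎

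**Remark 1.** For $x>\ln4$, the upper bound in (c) is below $5/6$, and $5/6\le1/(2C)$. The condition $\theta D\to0$ in (b) therefore cannot be relaxed to $\theta D=O(1)$.

**Remark 2.** The lower bound in (b) does not need a hard lifetime. Let $D=\infty$, and suppose that delivered packets have waited $W=o(1/\theta)$ slots on average. Choose $\Delta$ with $W+1\ll\Delta\ll1/\theta$. Markov's inequality gives $\rho\le\rho(\Delta)+W/\Delta\le C+o(1)$. A policy that beats the value in (b) by a fixed amount must therefore hold its packets for a constant fraction of the mean inter-arrival time.

### C. Unlimited lifetime

The last result shows how far the range $\eta<1/e$ of [1, Theorem 1] can be extended.

**Theorem 3.** *Let $D=\infty$ and $M\theta\to\eta\in(0,\infty)$. With either feedback, $J^*\to1/\eta$ if $\eta\le C$, and $\liminf J^*>1/\eta$ if $\eta>C$.*

*Proof.* See Appendix F. ∎

## V. Conclusion and Future Research

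For lifetimes $1\ll D\ll1/\theta$, thinning followed by near-optimal infinite-population collision resolution is asymptotically optimal among all decentralized policies. When $M\theta\to\infty$, the optimum lies between $5/6$ and $1.114$, compared with $e/2\approx1.359$ for thinning over ALOHA. Any further gain requires packets to wait for a time of order $1/\theta$.

We have not determined the numerical value of $C$, or whether null packets increase it. Our lower bounds remain valid if null packets are forbidden, but the matching policies may use them. We have also not determined the optimum for fixed $D\ge2$, for $\theta D$ tending to a positive constant, or for $D=\infty$ with $C<\eta<\infty$.

## Appendix A: Proof of Lemma 1

The clipped binary tree algorithm uses only binary feedback and has throughput $0.449$ [16]. The first-come first-served splitting algorithm uses ternary feedback and has throughput $0.487$ [15]. Both figures are rounded down. Each is the ratio of expected deliveries to expected length for one epoch on a Poisson window. Truncating the epoch at a large depth gives a protocol in the sense of Definition 1.

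The upper bound is a simplified form of that of Mikhailov and Tsybakov [13]. We use the Poisson identity $\mathbb E[Xf(X)]=\mu\,\mathbb E[f(X+1)]$.

Call a cell *new* if every earlier slot containing it was a collision. Given the feedback before slot $t$, let $\lambda$ be the total mean of the new cells in the query. Let $P_n$ be the conditional probability of $n$ transmitters. Adding a user to a new cell leaves past feedback unchanged. The identity therefore gives $\lambda P_n\le(n+1)P_{n+1}$. For $\lambda>0$, it follows that
$$\lambda P_0\le P_1,\qquad P_0+P_1(e^\lambda-1)/\lambda\le1.\tag{1}$$

A user added to a cell that stays new throughout is not served. By the same identity, $\mathbb E[S]\le\mathbb E\sum_t\lambda(P_0+P_1)$. Also $\mathbb E[S]\le\mathbb E\sum_tP_1$. It thus suffices to show that $\frac12[P_1+\lambda(P_0+P_1)]\le0.6$.

This is clear for $\lambda=0$. Otherwise, (1) and $P_0\ge0$ define a triangle. The values at its two nonzero vertices are
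$$e^{-\lambda}\Big(\lambda+\frac{\lambda^2}2\Big)\le(1+\sqrt2)e^{-\sqrt2}<0.6$$
and
$$\frac{\lambda(1+\lambda)}{2(e^\lambda-1)}\le\frac{1+\lambda}{2+\lambda+\lambda^2/3}\le0.6 .$$
The last inequality is equivalent to $(1-\lambda)^2\ge0$. ∎

## Appendix B: Proof of Proposition 1

Fix a source and an integer $\tau\ge0$. Put
$$\Phi(n)=\sum_{j=0}^{n-1}\Big[(\tau-1-j)^++\frac1\theta\Big],\qquad z(k)=\min\{h(k+1)-1,\ w(k)+\tau\}.$$
Let $z'=\min\{h(k+1),w(k+1)+\tau\}$. If there is no arrival in slot $k+1$, then $z'=z(k)+1$. If there is one, then $z'=\min\{z(k)+1,\tau\}$. Checking the cases $z(k)<\tau$ and $z(k)\ge\tau$ gives
$$\mathbb E[\Phi(z')\mid z(k)]-\Phi(z(k))=\tau-1+1/\theta-z(k).$$

Without a delivery in slot $k+1$, we have $z(k+1)=z'$. With one, $z(k+1)=w(k+1)\ge z'-\tau$. Since $\Phi$ is increasing and concave, a delivery lowers $\Phi$ by at most $\Phi(\tau)\le\tau/\theta+\tau^2/2$.

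Put $g=\tau+1/\theta$ and use $z(k)+1\le h(k+1)$. Then
$$\mathbb E\Phi(z(k+1))-\mathbb E\Phi(z(k))\ge g-\mathbb E h(k+1)-\tfrac12(g^2-\theta^{-2})\,\mathbb E d(k+1).$$
The sequence $\mathbb E\Phi(z(k))$ is bounded because $z\le w+\tau$. Averaging over slots and sources gives
$$MJ^\pi\ge g-\frac R{2M}(g^2-\theta^{-2})=\frac M{2R}+\frac R{2M\theta^2}-\frac R{2M}\Big(g-\frac MR\Big)^2 .$$
Taking $\tau=0$ proves the first claim. If $R\le M\theta$, we can choose $\tau$ with $|g-M/R|\le1$, which proves the second. ∎

## Appendix C: Proof of Proposition 2

(i) Write the arrivals of source $i$ in the window as $x_ia_i$. Here $x_i$ is Bernoulli($p_T$), and $a_i$ is an independent arrival pattern conditioned to be nonzero. Condition on the seed, on all earlier arrivals, and on all the $a_i$. Each decision of source $i$ is now a function of $x_i$ and the feedback. The window is therefore a Bernoulli protocol of length $T$.

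(ii) A packet younger than $\Delta$ that is delivered in the last $L$ slots of the window was generated in the window. By (i), the expected number of distinct senders of such packets is at most $C(p_T)T$.

After a delivery, the same source needs a new arrival before it can deliver again. Within these $L$ slots, that has conditional probability at most $\theta L$. Repeated deliveries thus add at most $\theta L^2$ in expectation. Divide by $L$.

(iii) Given the seed and the past, each source sends a packet generated in the current slot with probability $0$ or $\theta$, independently of the others. Exactly one does so with probability at most $\max_n n\theta(1-\theta)^{n-1}\le1/(e(1-\theta))$. ∎

## Appendix D: Proof of Theorem 1

Replace each cell of a fixed Poisson protocol by $\lfloor\mu_i/p\rfloor$ Bernoulli users. Poisson approximation gives $\liminf C(p)\ge C$.

The upper bound is proved in seven parts. Throughout, $p$ is sufficiently small and all implied constants are absolute. Put
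$$\ell=\big\lfloor\sqrt{\ln(1/p)}\big\rfloor,\qquad B=\big\lceil\sqrt\ell/p\big\rceil,\qquad r=p/\ell^2,$$
$$m=\big\lceil e^{-\ell/4}/r\big\rceil,\qquad q=\Pr(\mathrm{Bin}(m,r)\ge2).$$
Since $q\sim\frac12e^{-\ell/2}$ and $p\le e^{-\ell^2}$, we have
$$q\le e^{-\ell/2},\qquad q^\ell\ge p,\qquad mp+Bp/\ell\le3/\sqrt\ell,\qquad\log(\ell Bm)=O(\ell^2).\tag{2}$$

Call a Bernoulli protocol *plain* if each slot consists of a set $A$, whose active members transmit, and $\nu\le2$ dummies.

### Part 1: Probes that are rarely positive are cheap

A *probe* of a set is a slot with that set and one dummy. It is *positive* if it collides, which happens exactly when the set contributes a transmitter.

Suppose that a plain or Poisson protocol has $n$ stages, each consisting of one probe followed by ordinary slots. Suppose that at most $\varepsilon n$ of these probes are positive in expectation, where $0<\varepsilon\le1$. Then the probes may be charged a total of $3\sqrt\varepsilon\,n$ slots.

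This is Dorfman's pooling [18]. Run $g=\lceil\varepsilon^{-1/2}\rceil$ independent copies, stage by stage. Probe the union of their sets, and probe the sets separately only if the union is positive. The expected cost per copy is at most $n/g+g\varepsilon n\le3\sqrt\varepsilon\,n$.

### Part 2: Reduction to plain protocols

Take a Bernoulli protocol of fixed length $T$. Call a user *loud* in a slot if its rule makes it transmit when inactive.

Before each slot, examine in index order the loud users whose state is unknown. Stop when two inactive ones have been found or none is left. In the first case, the slot is known to be a collision. In the second, all loud users have known states, and dummies can replace their transmissions.

Let $H$ be the total number of active users found. At most $H$ served users are lost by the replacement. To carry out an examination, first probe its first two users together, or all of them if there are fewer. Proceed one user at a time only if this probe is positive. There are at most $H$ positive initial probes and at most $3H$ further slots.

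For a fixed feedback sequence $y$, let $H(y)$ be the number found when the loud sets are those prescribed by $y$. The examinations read independent bits and stop no later than the $2T$-th zero. Hence
$$\mathbb E\big[(2p)^{-H(y)}\big]\le(2(1-p))^{2T}\le4^T.$$
Sum over the at most $3^T$ sequences and apply Jensen's inequality. This gives $\mathbb E[H]\le T\ln12/\ln(1/(2p))$. By Part 1, restricting to plain protocols loses $O(1/\ell)$ in capacity.

### Part 3: Reduction to narrow protocols

Call a user *cleared* once it has belonged to the set of a slot without collision. A plain protocol is *narrow* if each of its sets has at most $B$ uncleared members.

Take a plain protocol of large fixed length $T$. Replace each slot $(A,\nu)$ by slots $(A^{(1)},\nu),(A^{(2)},\nu),\dots$. Here $A^{(j)}$ consists of the cleared members of $A$ and the first $jB$ of its other members. Stop at the first collision or when $A^{(j)}=A$. The last feedback equals the original one, and no service is lost.

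Every slot of such a sequence except the last clears $B$ new users, of whom at most one is active. A feedback sequence with $n$ of these extra slots therefore has probability at most
$$\Pr(\mathrm{Bin}(B,p)\le1)^n\le e^{-n\sqrt\ell/2}.$$
Take $n=\lceil6T/\sqrt\ell\rceil\le T$. The new protocol is unfinished after $T+n$ slots with probability at most $3^{2T}e^{-3T}$. Stopping it there loses at most one served user in expectation. Thus restricting to narrow protocols loses $O(1/\sqrt\ell)$ in capacity.

From now on, fix a deterministic narrow protocol of fixed length, again denoted by $T$. We call its slots *steps*. It involves at most $N=BT$ users. Users not yet involved are independent of the past, so we may name users in order of first appearance and assume there are exactly $N$. Note that $Np\le2\sqrt\ell\,T$.

### Part 4: A run with deferred decisions

Define $p_0\in(0,p]$ by $1-p=(1-p_0)(1-r)^\ell$. Represent the state of user $i$ as
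$$x_i=\xi_i\vee b_{i1}\vee\dots\vee b_{i\ell},$$
where all bits are independent, $\xi_i$ is Bernoulli($p_0$), and the *auxiliary bits* $b_{ij}$ are Bernoulli($r$). We identify $\xi$ and $x$ with the sets on which they equal one.

To *open* a user is to read all its auxiliary bits. Users opened in the same step are opened in index order. Let $O$ be the current set of opened users that have an auxiliary bit equal to one.

At step $t$ the protocol chooses $(A_t,\nu_t)$. Let $U_t$ be the unopened members of $A_t$. Each of them hands its next unused auxiliary bit to this step, and these bits form *block $t$*. Put
$$n_t=\nu_t+|A_t\cap(\xi\cup O)|,$$
$$Z_t=\mathbf 1\{n_t\ge2\ \text{ or block }t\text{ contains at least two ones}\}.$$

- If $Z_t=1$, the step is a collision. Open only those members of $U_t$ that have handed over their last bit.
- If $Z_t=0$, open all of $U_t$. The feedback is determined by $\nu_t+|A_t\cap(\xi\cup O)|$, with $O$ updated.

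After step $T$, open all remaining users. This procedure produces the true feedback for $x$. Every cleared user is opened, so $|U_t|\le B$.

Now change how the auxiliary bits are generated. At step $t$, draw a fresh string of $|U_t|$ independent Bernoulli($r$) bits as block $t$. When a member of $U_t$ is opened, it receives the *first unread entry* of this string as the bit it handed to step $t$. Bits never handed to a step are drawn afresh on opening. Call this the *virtual run*.

**Lemma 2.** *In the virtual run, the $x_i$ are independent Bernoulli($p$), and the feedback is that of the protocol on $x$.*

*Proof.* Let the record consist of $\xi$, the sums of the blocks formed so far, and the bits read so far. In both versions, the next operation is the same function of the record.

By induction, the following holds in both versions, given the record. The unread parts of different blocks are independent, and each is uniform among the strings with the required sum. The unread bits not yet handed over are independent Bernoulli($r$).

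Hence the next block sum, or the next bit read, has the same conditional law in both versions. The final records have the same law, and they determine both $x$ and the feedback. ∎

### Part 5: Building the virtual run from Poisson cells

Give each $i\in\xi$ independent Bernoulli($q$) *flags* $f_{i1},\dots,f_{i\ell}$. Write $Q$ for the law of this vector. We generate $\xi$ and the flags from $N$ Poisson cells and common randomness. Each cell has mean
$$\mu=\frac{p_0(1-q)^\ell}{1-p_0}.$$
Put $\chi=(1-p_0)(e^\mu-1-\mu)$. By (2), $\chi\le p_0^2\le p_0q^\ell$.

Using common randomness, *declare* each cell with flag vector $f\ne0$ with probability
$$p_0Q(f)-\chi\mathbf 1\{f=(1,\dots,1)\}\ \ge0 .$$
A cell remains undeclared with probability $(1-p_0)e^\mu$. Interpret the cells as follows.

| Cell | $\xi_i$ | Flags |
|---|---|---|
| declared (its users never transmit) | 1 | as declared |
| undeclared, no user | 0 | none |
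| undeclared, one user | 1 | all zero |
| undeclared, two or more users (*crowded*) | 1 | all one |

The last three rows have probabilities $1-p_0$, $p_0Q(0)$ and $\chi$. So $\xi$ and the flags have exactly the required law.

Next we generate the blocks. Call block $t$ *short* if $|U_t|\le m$, and draw a short block from common randomness. For a *long* block, draw all but the last $m$ entries from common randomness. The last $m$ entries form its *tail*.

For the tail, draw two public candidates from the law of $m$ independent Bernoulli($r$) bits. The first is conditioned on containing at least two ones, and the second on containing at most one. Use the first if $\phi_t=1$ and the second if $\phi_t=0$, where $\phi_t$ is defined as follows.

- If $U_t\cap\xi\neq\emptyset$, let $i$ be its smallest member, and let $j$ be the index of the bit that $i$ hands to step $t$. Put $\phi_t=f_{ij}$.
- Otherwise, $\phi_t$ is a public Bernoulli($q$) coin.

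Each flag is used at most once, and the choice of flag depends only on $\xi$ and the past of the virtual run. Thus $\phi_t$ is Bernoulli($q$), independently of $\xi$ and that past. By the definition of $q$, every block is a fresh string of independent Bernoulli($r$) bits. Auxiliary bits never handed over are drawn from common randomness. Lemma 2 therefore applies.

### Part 6: A Poisson protocol that follows the virtual run

Call a cell *checked* once the protocol has established whether it is crowded. Declared cells are checked from the start. We maintain the invariant that every opened cell is checked and that its auxiliary bits are known.

Let $\mathcal K$ be the set of cells that are declared, known to be crowded, or in $O$. Then $O\subseteq\mathcal K\subseteq\xi\cup O$. The protocol uses three operations.

**Play($t$).** Use one slot with the set $A_t\setminus\mathcal K$ and $\min(2,\nu_t+|A_t\cap\mathcal K|)$ dummies. Unless $A_t\setminus\mathcal K$ contains a crowded cell, the feedback is that of $\nu_t+|A_t\cap(\xi\cup O)|$ transmitters.

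**Check($V$).** Remove the checked cells from $V$ and probe the rest. If the probe is positive, give these cells distinct uniformly random binary names of length $a=\lceil\log_2|V|\rceil$. Run the binary tree algorithm [19] on the names, stopping at the leaves. The crowded cells are those whose leaves collide.

Suppose the probed set has $u\ge1$ nonempty cells, of which $c$ are crowded. The expected number of tree nodes containing two nonempty cells is at most $\sum_j\min(2^j,u^22^{-j})\le4u$. Each crowded cell lies in $a$ internal nodes. The tree therefore takes at most
$$9u+2ac\tag{3}$$
slots in expectation.

**Reveal($t$).** This finds $\phi_t$ for a long block whose members are all checked, and is done at most once per block. Every flag equal to one in $U_t$ belongs to a declared or crowded cell, so it is known. If the public coin is zero and no member's flag for step $t$ is one, then $\phi_t=0$ and no slot is needed. Otherwise, find the smallest member of $U_t\cap\xi$, if there is one, by binary search with probes of the undeclared cells. This takes $O(\ell^2)$ slots, which we count as ordinary slots.

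Step $t$ is simulated as follows.

1. If block $t$ is short, do Check($U_t$).
2. Do Play($t$). If it collides, conclude that $Z_t=1$. Otherwise all of $U_t$ is now checked and $n_t\le1$. In that case do Reveal($t$) if the block is long, and read $Z_t$ from the block.
3. The list of users to be opened is now known. Consider each long block whose tail will be reached for the first time during this opening. Let $V_t$ contain the $m$ members of each such block that are unopened when its tail is reached. Add to $V_t$ the members of $U_t$ that have handed over their last bit. Do Check($V_t$), do Reveal for these blocks, and open the users on the list.
4. If $Z_t=1$, report a collision. If $Z_t=0$ and $O$ did not grow, report the feedback from item 2. Otherwise do Play($t$) again and report its feedback.

We first justify the conclusion in item 2. Suppose that Play($t$) collides although $n_t\le1$. Then $A_t\setminus\mathcal K$ contains a crowded cell. This cell is unchecked, so it lies in $U_t$ and the block is long. Since $n_t\le1$, it is the only member of $U_t\cap\xi$. Its flags are all one, so $\phi_t=1$. The tail then contains two ones, and $Z_t=1$ as claimed.

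In item 3, every user on the list is checked: by item 2 if $Z_t=0$, and through $V_t$ if $Z_t=1$. Each member of a block being revealed was opened earlier, is on the list, or lies in $V_t$. Hence Reveal applies, every entry to be read is known, and the invariant is preserved.

Finally, when $Z_t=0$, all of $A_t$ is checked, so item 4 reports the correct feedback. The Poisson protocol thus reproduces the feedback of the virtual run exactly. The opening after step $T$ is needed only in the analysis.

### Part 7: The cost

Let $V$ be the union of all sets submitted to Check, before checked cells are removed. Each block contributes at most $m$ cells. At most $BT/\ell$ users hand over all their bits. By (2), $|V|p\le3T/\sqrt\ell$.

The set $V$ is determined by the virtual feedback and the $Z_t$, so it takes at most $4^T$ values. For each fixed value $V_0$,
$$\mathbb E\big[(\sqrt\ell)^{|V_0\cap\xi|}\big]\le\exp\big(|V_0|\,p\sqrt\ell\big)\le e^{3T}.$$
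Summing over $V_0$ and applying Jensen's inequality gives
$$\mathbb E|V\cap\xi|\le 2T(3+\ln4)/\ln\ell\le9T/\ln\ell .\tag{4}$$

Besides the $T$ first calls to Play, the expected costs are as follows.

- **Initial probes of Check.** There are two per step, counting an omitted one as a probe of the empty set. No cell enters two of them, so at most $|V\cap\xi|$ are positive. By (4) and Part 1, they cost $O(T/\sqrt{\ln\ell})$.
- **Trees.** By (2), (3) and (4), these cost $O(T/\ln\ell)+O(\ell^2Np^2)$.
- **Reveal.** Each search is caused by its own flag or coin equal to one. The cost is $O(\ell^2)(Np\ell q+Tq)$.
- **Second calls to Play.** Each is caused by its own auxiliary bit equal to one. The cost is at most $N\ell r\le2T/\sqrt\ell$.

The total is $T+O(T/\sqrt{\ln\ell})$ slots.

Suppose user $i$ is served at step $t$ of the virtual run, and none of its flags or auxiliary bits equals one. Then cell $i$ is undeclared, holds exactly one user, and is not in $\mathcal K$. Since $\nu_t=0$ and $A_t\cap x=\{i\}$, that user transmits alone in Play($t$). The expected number of users with a flag or auxiliary bit equal to one is at most $Np\ell q+N\ell r=O(T/\sqrt\ell)$.

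Let $S$ be the number served by the narrow protocol. Lemma 2 and Definition 1 give
$$\mathbb E[S]-O(T/\sqrt\ell)\le C\big(T+O(T/\sqrt{\ln\ell})\big).$$
Together with Parts 2 and 3, this yields $C(p)\le C+O(1/\sqrt{\ln\ell})$. Since $\ln\ell\sim\frac12\ln\ln(1/p)$, the theorem follows. ∎

## Appendix E: Proof of Proposition 3

First let $D\to\infty$ or $D=\infty$. Take $F\le D/2$, so that no admitted packet expires before its batch ends. For each $M$, we let time tend to infinity before letting $M$ grow.

**Part 1: Batches.** The admissions of sources $2,\dots,M$ are independent aperiodic renewal processes. Their intervals are $X=\tau-1+G$, where $G$ is geometric with mean $1/\theta$. Hence
$$\mathbb E[X]/M\to1/R,\qquad\operatorname{Var}(X)/M^2\to1/\eta^2 .$$
For large $M$ we have $\tau>F$. The limiting batch size is then $\mathrm{Bin}(M-1,F/\mathbb E[X])$, and its ratio to $RF$ tends to one in mean square.

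Suppose round $j$ starts with $(\Lambda+o(1))g_j$ sources. The cell occupancies of any two copies of $\Pi$ converge jointly to independent Poisson variables. Each copy serves at most $T$ sources. By Chebyshev's inequality, the fraction served in the round tends to $s$ in probability.

By induction, the expected number left unserved per batch is $(\beta+o(1))RF$, where $\beta=(1-s)^\kappa$. Fix $y>0$ and a source $i\ge2$. By symmetry and a union bound, this source is left unserved in some batch formed during a given stretch of $yM$ slots with probability at most $\beta y+o(1)$.

**Part 2: Age.** Let $a(k)$ be the age in slot $k$ of the last packet that source $i$ admitted by slot $k-2F$. The renewal theorem gives
$$\frac{\mathbb E[a(k)]}M=\frac{\mathbb E[X^2]}{2M\,\mathbb E[X]}+o(1)\to\Psi(R).$$
If the source was served in that packet's batch, then $h_i(k)\le a(k)$. Therefore
$$\mathbb E\big[\min(h_i(k)/M,\,y)\big]\le\Psi(R)+\beta y^2+o(1).$$

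For large $M$, each reserved slot independently delivers a new packet of a given source with probability at least $R/(eM)$. Hence
$$\Pr(h_i(k)>zM)\le2e^{-\gamma Rz/e}\qquad\text{for all }z>0.$$
This bound also covers source 1, whose contribution to the NAAoI is thus $O(1/M)$. It follows that
$$\limsup J^*\le\Psi(R)+\beta y^2+\frac{2e}{\gamma R}e^{-\gamma Ry/e}.$$
Let $\kappa\to\infty$, then $y\to\infty$, and then $R\uparrow\min(\eta,C)$.

**Part 3: The case $D=1$ and $\eta=\infty$.** Take $R<1/e$. Let $\Pi$ be a single slot on one cell of mean one, so that $s=1/e$. Choose $F$ with $1/\theta\ll F\ll M$.

A source that picks a slot in round $j$ now transmits at its first arrival from that slot onward, provided the round has not ended. If its waiting time were wrapped around modulo $g_j$, its slot would be exactly uniform. It overruns the round with probability at most $1/(\theta g_j)\to0$, and each overrun changes the number served by at most one. Part 1 therefore still holds.

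A served source delivers a packet newer than the one it admitted, so Part 2 also holds. Letting $R\uparrow1/e$ gives $e/2$. ∎

## Appendix F: Proof of Theorem 3

For $\eta\le C$, combine Propositions 1 and 3.

Let $\eta>C$ and fix a policy. Call a source *pending* at the end of slot $k$ if its latest packet is undelivered. Let $b$ be the upper long-run average of the expected fraction of pending sources.

Each source with an arrival in a window of $T$ slots either transmits alone in that window or is pending at its end. Proposition 2(i) gives
$$b\ge p_T-C(p_T)T/M.$$
Take $T=\lceil\varepsilon M\rceil$, so that $p_T\to1-e^{-\eta\varepsilon}$. By Theorem 1, we can fix $\varepsilon$ so small that $b\ge b_0>0$ for all large $M$. The constant $b_0$ does not depend on the policy.

Put $u_i(k)=h_i(k+1)-w_i(k)-1\ge0$. The upper long-run average of its mean over slots and sources is $MJ^\pi-1/\theta$. For a pending source, $u_i(k)$ is at least the gap between its last two arrivals. As $k\to\infty$, this gap is geometric, so it is at most $aM$ with probability at most $aM\theta$. Markov's inequality gives, for every $a>0$,
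$$b_0\le aM\theta+\frac1a\Big(J^\pi-\frac1{M\theta}\Big).$$
Choosing $a=b_0/(2M\theta)$ yields $J^\pi\ge(1+b_0^2/4)/(M\theta)$. ∎
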